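# The Limits of Shared Suspicion: Common Fault Detection in Lock-step Byzantine Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schlögl, Schmid, and Kuznets showed that a lock-step synchronous agent can come to *hope* that another agent is faulty, i.e., to know it under the assumption of its own correctness. We determine when this can be raised to *common* hope. We consider $n$ agents, at most $f$ of them byzantine, with unsigned messages and every round synced. For the full-information protocol, all $n$ and $f$, and every run in which some agent stays correct, common hope of an agent's faultiness arises iff a graph of scenarios attached to the run is finite, is chordal, satisfies a Helly condition, and does not involve that agent. If one of the first three conditions fails, this hope can be nested only $t+O(1)$ times at time $t$. If all four hold and the faults are transient, common hope arises within $O(n)$ rounds of the last fault. Both bounds are tight up to constants. For $2f<n\le 3f$, we also show that the least number of corrupted links with which any deterministic protocol can attain common hope of some fault is exactly $3f-n+1$.

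## 1 Introduction

What the correct agents of a distributed system can do about the faulty ones depends on what they can find out about them. In the epistemic framework for byzantine agents [10], knowledge is often too much to ask for: an agent may be a "brain in a vat" whose memories are false. Schlögl, Schmid, and Kuznets [17] showed that this possibility survives lock-step synchrony. They also obtained a positive result for the weaker **hope** modality
$$H_i\varphi := \mathit{correct}_i\to K_i(\mathit{correct}_i\to\varphi).$$
If everybody must broadcast in every synced round, an agent $i$ that receives nothing from $j$ attains $H_i\,\mathit{faulty}_j$ [17, Sect. 5].

We ask how far this result can be improved. To expel $j$ simultaneously, the correct agents need **common hope** of $\mathit{faulty}_j$: all of them hope it, all hope that all hope it, and so on. With $n$ agents and at most $f<n/3$ faults, agreement protocols [15] provide a way to common hope. However, the lock-step extension of [17] does not bound the number of faults, and agreement is impossible for $3\le n\le 3f$.

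This impossibility does not answer the question, because evidence of a fault reduces the uncertainty about who else may be lying. For instance, if $n=3$, $f=1$, and one agent is silent, the other two can trust each other. Thus, the answer depends on the run.

**Related work.** Common knowledge in individual runs was analyzed for crashes by Dwork and Moses [4], and for omissions by Moses and Tuttle [13] and Neiger and Tuttle [14]. Michel [12] studied knowledge among lying processors. Iterated hope was applied to asynchronous systems in [7], and sufficient conditions for one asynchronous agent to believe another faulty were given in [16].

The closest negative results are those of Lamport [11] and Fischer, Lynch, and Merritt [5] on weak agreement. In effect, they connect fault-free runs by unrolling three groups of agents into a long ring. Our lower bound adapts this construction. The closest positive results are those of Hirt and Maurer [9] and Fitzi and Maurer [6]: agreement is possible when any three potential sets of correct agents have a common member. In individual runs, this condition is not necessary for common hope, and rings built from three groups are not the only obstacle (Examples 16 and 20).

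Our upper bound uses the phase-king technique [2], in a form for general adversaries as in [6], together with level counting in the spirit of [19]. Graphs of trust or disputes are a standard tool [1,3]. We know of no earlier characterization of common hope in arbitrary byzantine runs with $n\le 3f$.

**Main contributions.** All results concern the model of Sect. 2 and runs in which some agent stays correct. The first three are for the full-information protocol.

1. For all $n$ and $f$, we characterize the runs in which $\mathit{faulty}_j$ becomes common hope (Theorem 15). The main condition, called *tameness*, is combinatorial.
2. In a run that is not tame, every fact that fails at time $t$ of some fault-free run has hope depth at most $2t+O(1)$ at time $t$. For $\mathit{faulty}_j$, the bound is $t+O(1)$ (Theorem 9). The constants depend on the run.
3. If all agents follow the protocol again after round $s$, the hope depth of $\mathit{faulty}_j$ stays below $n$, or stays between $t-s$ and $t+n$, or is infinite from time $s+4n+2$ on. We determine which case applies (Theorem 18).
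4. Over all deterministic protocols, the least number of corrupted links that permits common hope of some fault is $3f-n+1$ for $2f<n\le 3f$. For $3\le n\le 2f$, we determine it up to a constant factor (Theorem 21).

**Paper organization.** Sect. 2 fixes the model, and Sect. 3 introduces the scenario graph. Sect. 4 contains the lower bound, and Sect. 5 the converse and the characterization. Sect. 6 applies them to transient faults and corrupted links. Sect. 7 concludes. One combinatorial proof is given in Appendix A.

## 2 The Basic Model

We use the lock-step systems of [17] with every round synced and with deterministic protocols. Everything one agent sends to another in a round is treated as a single message. We add a bound $f\le n$ on the number of faulty agents, so that $f=n$ is the unrestricted setting of [17]. Throughout,
$$\mathcal A=\{1,\dots,n\},\qquad h:=\max(1,n-f).$$

**Protocols and runs.** Round $s\ge1$ leads from time $s-1$ to time $s$. Each agent has an initial state and gets a private input, its external events, in every round. These are chosen freely and independently from given nonempty sets.

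The **local state** of a correct agent at time $t$ consists of its name, its initial state and, for each round $s\le t$, its input and the message received from each agent ($\bot$ if none). A **protocol** $P$ maps each local state to a message or to $\bot$. A correct agent sends this value in the next round to all agents, itself included, and it arrives in that round. The **full-information protocol** (FIP) is $P(\sigma)=\sigma$.

The environment can turn agents faulty in any round, at most $f$ in total. From that round on, a faulty agent sends each recipient an arbitrary message or nothing, and its own history may be false. Messages are unsigned, but recipients know the immediate sender.

Let $C(r,t)$ be the set of agents correct at time $t$ of run $r$, and let $C(r):=\bigcap_t C(r,t)$. A run is **fault-free** if $C(r)=\mathcal A$. The run $r$ under analysis is always assumed to satisfy $C(r)\neq\varnothing$, since otherwise hope eventually becomes vacuous. Note that a nonempty set $C(r,t)$ or $C(r)$ has at least $h$ members.

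**Epistemics.** The atom $\mathit{faulty}_j=\neg\mathit{correct}_j$ holds at the point $(r,t)$ iff $j\notin C(r,t)$. We write $\mathit{faulty}:=\bigvee_j\mathit{faulty}_j$ and $E\varphi:=\bigwedge_i H_i\varphi$.

Two points are **linked** if some agent is correct and has the same local state at both. Linked points have the same time, and a point with a correct agent is linked to itself. By the definition of hope, $E\varphi$ holds at a point iff $\varphi$ holds at all points linked to it. Hence, $E^k\varphi$ holds at $(r,t)$ iff $\varphi$ holds at all points within $k$ links of $(r,t)$.

**Definition 1.** The **hope depth** $\mathrm{dp}(\varphi,r,t)$ is the supremum of all $k\ge0$ such that $E^1\varphi,\dots,E^k\varphi$ hold at $(r,t)$. If it is infinite, $\varphi$ is **common hope** at $(r,t)$.

## 3 The Scenario Graph

We first describe what agents consider possible after observing an entire infinite run.

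**Definition 2.** A **view** $v$ is an infinite local history. It consists of a name $\lambda(v)\in\mathcal A$, called its **label**, an initial state, and inputs and received messages for all rounds. Its prefix at time $t$ is the local state $v|_t$.

A view $u$ **hears** $v$ if, in every round $s$, the message from $\lambda(v)$ recorded in $u$ is $P(v|_{s-1})$. A **scenario** is a set of at least $h$ views with distinct labels, each of which hears all of them.

The views of the agents in $C(r)$ form a scenario, denoted $Q_r$. Conversely, every scenario arises in this way.

**Lemma 3.** *For each scenario $Q$, there is a run $r_Q$ in which the agents of $\lambda(Q)$ are always correct and have the views in $Q$, while all others are faulty from round 1 on.*

*Proof.* There are at most $f$ other agents. Let them send each agent of $\lambda(Q)$ what its view prescribes, and take initial states and inputs from the views. Since the views hear each other, induction on $t$ shows that $\lambda(v)$ has state $v|_t$ at time $t$ for each $v\in Q$. ∎

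If $Q_r$ and $Q_{r'}$ share a view, then $(r,t)$ and $(r',t)$ are linked for every $t$.

**Definition 4.** Join two distinct scenarios by an edge if they share a view. The **scenario graph** $\Gamma(r)$ is the connected component of $Q_r$, and $X(r)$ is the union of its scenarios. A **hole** in a family of sets is either

- a triple of pairwise intersecting members without a common element, or
- an induced cycle of length at least four in the intersection graph.

The run $r$ is **tame** if $\Gamma(r)$ is finite and has no hole. Otherwise, it is **wild**.

Excluding the first kind of hole is a Helly condition. Excluding the second kind is chordality.

**Lemma 5.** *Under FIP, two intersecting scenarios have the same view for each common label. Moreover, each scenario intersects only finitely many others.*

*Proof.* Under FIP, a view $u$ records all prefixes of every view it hears. So $u$ hears at most one view per label. All members of a scenario containing $u$ are among these at most $n$ views, which gives both claims. ∎

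*Remark 6.* For $n>3f$, every FIP run is tame. Indeed, any three scenarios have a common label. If $Q$ meets $Q'$ and $Q'$ meets $Q''$, that label has the same view in all three by Lemma 5. Hence, $\Gamma(r)$ is a finite complete graph in which any three members share a view.

## 4 Wild Runs

At a finite time, chains of links can reach points that have nothing to do with $\Gamma(r)$. We now show that from a wild run they reach every fault-free run. The construction works for any protocol.

**Definition 7.** A finite or infinite sequence of scenarios $Q_0,Q_1,\dots$ is a **corridor** if

1. consecutive members have a common label, and each of their common labels has the same view in both;
2. no label occurs in three consecutive members.

**Lemma 8 (Splicing Lemma).** *Let $P$ be any protocol, let $t\ge1$, and let $Q_0\subseteq Q_r$.*

*(a) If $Q_0,\dots,Q_{2t+2}$ is a corridor, then $(r^*,t)$ is within $2t+2$ links of $(r,t)$ for every fault-free run $r^*$.*

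*(b) If $Q_0,\dots,Q_{t+1}$ is a corridor, then for every agent $j$, some point at which $j$ is correct is within $t+1$ links of $(r,t)$.*

*Proof.* (a) We unroll the corridor into a network. Take a pair $(k,i)$ for each $k$ and each $i\in\lambda(Q_k)$, and identify $(k,i)$ with $(k+1,i)$ whenever both exist. The resulting classes are the *nodes*. The $k$th *room* consists of the nodes containing a pair $(k,i)$.

By Def. 7, each node $x$ lies in one room or in two consecutive rooms, and it comes from a well-defined view $v_x$. Call nodes *neighbors* if they share a room, so that each node is its own neighbor. Since equal labels in consecutive rooms are identified, a node has at most one neighbor per label.

A node is *near* if it lies in a room of index at most $t$, and *far* otherwise. The *script* of a near node $x$ is $v_x$. The script of a far node is the view of its label in $r^*$. If two neighbors are both near or both far, their scripts hear each other.

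Now execute $P$ on the network. Each node takes its initial state and inputs from its script. As the message from agent $i$, it receives the message of its neighbor labeled $i$ if there is one, and the message in its script otherwise. The resulting views in the $k$th room form a scenario $\widehat Q_k$, and consecutive ones intersect.

We claim that, for $0\le s\le t$, every node in a room of index at most $t-s$ or at least $t+2+s$ follows its script through time $s$. This is clear for $s=0$. Let $s\ge1$.

- If $x$ is in a room of index at most $t-s$, all its neighbors are in rooms of index at most $t-s+1$. They are all near.
- If $x$ is in a room of index at least $t+2+s$, all its neighbors are in rooms of index at least $t+1+s\ge t+2$. They are all far.

In both cases, the neighbors follow their scripts through time $s-1$ by induction. So in round $s$, node $x$ receives exactly what its script prescribes. This proves the claim.

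Take $s=t$. A node common to rooms $0$ and $1$ links $(r,t)$ to $(r_{\widehat Q_1},t)$. A node common to rooms $2t+1$ and $2t+2$ links $(r_{\widehat Q_{2t+1}},t)$ to $(r^*,t)$. With the $2t$ links in between, this makes $2t+2$ links.

(b) If $j\in\lambda(Q_k)$ for some $k$, use the chain $r,r_{Q_1},\dots,r_{Q_k}$. Otherwise, build the network as above for an arbitrary fault-free $r^*$, and add a far node labeled $j$ to room $t+1$ only. Each node still has at most one neighbor per label.

The argument for rooms of index at most $t-s$ involves only neighbors within rooms $0,\dots,t$, so it remains valid. Hence, $r,r_{\widehat Q_1},\dots,r_{\widehat Q_{t+1}}$ is a chain of $t+1$ links at time $t$, and $j$ is correct at its end. ∎

**Theorem 9.** *For every wild FIP run $r$, there is a constant $d$ such that for all $t\ge1$:*

*(a) $\mathrm{dp}(\varphi,r,t)\le 2t+d+1$ whenever $\varphi$ is false at time $t$ of some fault-free run;*

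*(b) $\mathrm{dp}(\mathit{faulty}_j,r,t)\le t+d$ for every agent $j$.*

*If $\Gamma(r)$ is finite, $d$ can be taken to be its diameter.*

*Proof.* By Lemma 5, a sequence of scenarios is a corridor as soon as consecutive members intersect and no three consecutive members share a view.

If $\Gamma(r)$ has a hole, going around it forever gives an infinite corridor. If $\Gamma(r)$ is infinite, it is connected and locally finite, so König's lemma gives an infinite path whose $k$th member has distance $k$ from $Q_r$. This is also a corridor.

Let $d$ be the distance from $Q_r$ to the first member $Q_0$ of the corridor. Apply Lemma 8 to $r$ if $d=0$, and otherwise to $r_{Q_0}$, which is within $d$ links of $r$ at all times. ∎

## 5 Tame Runs

We now show that in a tame run, chains of links are eventually confined to $\Gamma(r)$. In this section, the protocol is FIP, and we abbreviate $\Gamma=\Gamma(r)$, $X=X(r)$, and $N=|X|$.

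**Definition 10.** For $m\le t$, a point $(r',t)$ **shows** the scenario $Q$ **up to time** $m$ if $C(r',t)=\lambda(Q)$ and, for each $v\in Q$, agent $\lambda(v)$ has state $v|_m$ at time $m$ of $r'$.

A number $\tau\ge1$ is a **settling time** for $r$ if

- **(S1)** distinct views of $X$ have distinct prefixes at time $\tau$;
- **(S2)** whenever $t\ge\tau$, $v\in X$, and an agent of $C(r',t)$ has state $v|_\tau$ at time $\tau$ of $r'$, the set $C(r',t)$ is the label set of a scenario containing $v$.

**Lemma 11.** *If $\Gamma$ is finite, every sufficiently large $\tau$ is a settling time.*

*Proof.* (S1) holds for large $\tau$ because $X$ is finite. For (S2), fix $v\in X$ and a set $S\ni\lambda(v)$ of at least $h$ agents. Call $S$ *possible at $\tau$* if, in some run, all agents of $S$ are correct at time $\tau$ and $\lambda(v)$ has state $v|_\tau$. A set possible at $\tau$ is possible at all earlier times.

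Suppose $S$ is possible at every time. For $j\in S$, the message from $j$ in round $s+1$ of $v$ is the time-$s$ state of $j$ in every witnessing run with $\tau>s$. These messages are therefore the prefixes of a single view $u_j$, and $u_{\lambda(v)}=v$. The views $u_j$ hear each other, since each round can be checked in one witnessing run. So $S$ is the label set of a scenario containing $v$.

Every other $S$ is impossible from some time on, and there are finitely many pairs $(v,S)$. ∎

**Lemma 12.** *Let $\tau$ be a settling time and $\tau\le m\le t$. If an agent of $C(r',t)$ has state $v|_m$ at time $m$ for some $v\in X$, then $(r',t)$ shows a scenario of $\Gamma$ up to time $m-1$.*

*Proof.* By (S2), there is a scenario $Q\ni v$ with $\lambda(Q)=C(r',t)$. It belongs to $\Gamma$. For $u\in Q$, the message from $\lambda(u)$ in round $m$ of $v$ is $u|_{m-1}$. As $\lambda(u)$ is correct, this message is also its actual state at time $m-1$ of $r'$. ∎

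Lemma 12 loses one round per link, so by itself it yields only finite depth. To stop this loss, the agents must agree on a bit, even though the potential sets of correct agents may be disjoint. The absence of holes lets us split this task into local votes.

A **poll** is a triple $(\mathcal K,Y,z)$. Here $\mathcal K\subseteq\Gamma$ is a family in which any three members, not necessarily distinct, share a view. The set $Y\subseteq\bigcup\mathcal K$ contains the views that will adopt the outcome, and $z\in X$ is the **king**.

**Lemma 13 (Scheduling Lemma).** *If $r$ is tame, one can assign a set of polls to each phase $k=1,\dots,N$ so that:*

1. *the sets $Y$ of the polls in one phase are pairwise disjoint;*
2. *each $Q\in\Gamma$ has a phase $k(Q)$ containing a poll with $Q\in\mathcal K$, $Q\subseteq Y$, and $z\in Q$;*
3. *every poll after phase $k(Q)$ with $Y\cap Q\ne\varnothing$ has $Q\in\mathcal K$.*

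*Proof.* A finite graph is chordal iff it is the intersection graph of subtrees of a finite tree [8]. Choose subtrees $T_Q$ for $Q\in\Gamma$ such that $T_Q$ meets $T_{Q'}$ iff $Q$ meets $Q'$.

Pairwise intersecting subtrees of a tree have a common node. So each $v\in X$ has a node $p(v)$ lying in every $T_Q$ with $v\in Q$. Shrink each $T_Q$ to the smallest subtree containing $\{p(v):v\in Q\}$. This does not change which subtrees meet.

Root the tree. For a node $a$, put
$$\mathcal K_a:=\{Q: a\in T_Q\},\qquad X_a:=\{v: p(v)\text{ is }a\text{ or a descendant of }a\},$$
and $Y_a:=X_a\cap\bigcup\mathcal K_a$. The members of $\mathcal K_a$ intersect pairwise. As there is no hole, any three share a view.

Let $X'_a$ be a largest set among the $X_b$ for the children $b$ of $a$, with $X'_a=\varnothing$ for a leaf. Declare $a$ *active* in the phases $k$ with
$$N-|X_a|<k\le N-|X'_a|.$$
In these phases, hold the polls $(\mathcal K_a,Y_a,z)$, one per phase, with each $z\in X_a\setminus X'_a$ serving as king once.

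A proper descendant $b$ of $a$ satisfies $|X_b|\le|X'_a|$. So $b$ is active only after all phases of $a$. In particular, no active node is a proper ancestor of another, which proves Property 1.

For Property 2, let $a$ be the node of $T_Q$ closest to the root. Then $Q\in\mathcal K_a$ and $Q\subseteq Y_a$. By the minimality of $T_Q$, we have $Q\not\subseteq X'_a$. So some $z\in Q$ is king at $a$, and we let $k(Q)$ be that phase.

For Property 3, let $b$ be active in a later phase and $u\in Q\cap Y_b$. Both $a$ and $b$ lie on the path from the root to $p(u)$, and $b$ is not a proper ancestor of $a$. Hence, $b$ lies on the path from $a$ to $p(u)$, which is contained in $T_Q$. Thus, $Q\in\mathcal K_b$. ∎

**Theorem 14.** *Let $r$ be a tame FIP run with settling time $\tau$. For $t\ge\tau+4N+1$, every point reachable from $(r,t)$ by links shows a scenario of $\Gamma$ up to time $\tau$.*

*Proof.* Put $t_0:=\tau+N+1$. The *level* $\ell$ of an agent is the largest $m\le t_0$ such that its time-$m$ state is a prefix of a view in $X$, or $-1$ if there is none. If $\ell\ge\tau$, its *identity* is the view of $X$ extending its time-$\tau$ state, which is unique by (S1).

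**The procedure.** At time $t_0$, an agent's bit is $1$ iff $\ell=t_0$. Then the phases of Lemma 13 are executed, each taking three rounds. In phase $k$, every agent does the following for all polls $(\mathcal K,Y,z)$ of the phase in parallel.

1. It announces its bit. It *supports* $c$ if, for some $Q'\in\mathcal K$, it received $c$ from all agents of $\lambda(Q')$.
2. It announces the value it supports, if any. It is *locked* on $c$ if, for some $Q'\in\mathcal K$, all agents of $\lambda(Q')$ announced support for $c$ to it. It *proposes* $1$ if, for some $Q',Q''\in\mathcal K$, all agents of $\lambda(Q'\cap Q'')$ announced support for $1$ to it. Otherwise, it proposes $0$.
3. It announces its proposal. If its identity is in $Y$, it forms a *candidate*: its locked value if there is one, and the proposal received from $\lambda(z)$ otherwise. Its new bit is then $1$ iff the candidate is $1$ and $\ell\ge t_0-k$.

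All other bits stay unchanged. Any two members of $\mathcal K$ share a label, so in each poll an agent supports at most one value and is locked on at most one.

No change of protocol is involved. Each announcement is a function of the sender's local state, which the recipient gets under FIP and can evaluate itself. A message that is not a state with the proper name and time is read as bit $0$, no support, or proposal $0$. By induction on time, the bit after each phase is a function of the local state. By construction,
$$\text{bit }1\text{ after phase }k\quad\Longrightarrow\quad \ell\ge t_0-k. \tag{1}$$
The procedure ends at time $t_0+3N\le t$.

For the next two steps, consider a point $(r',t)$ that shows $Q\in\Gamma$ up to time $\tau$. Its correct agents have the members of $Q$ as their identities.

**Persistence.** Suppose all correct agents enter a phase with bit $c$, and consider a poll with $Q\in\mathcal K$. They all support $c$ and are all locked on $c$, with $Q$ as the witness. Those with identities in $Y$ therefore keep the bit $c$. For $c=1$, the level test succeeds by (1).

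**Agreement.** Consider the poll of phase $k=k(Q)$ from Property 2. Its king is correct, and by Property 1 it alone determines the new bits of the correct agents.

If a correct agent supports $c$ with witness $Q'$, the agents of $\lambda(Q\cap Q')$ hold the bit $c$. Since $Q\cap Q'\cap Q''\ne\varnothing$ for any two witnesses, correct agents do not support different values. Likewise, if a correct agent is locked on $c$ with witness $Q'$, the correct agents of the nonempty set $\lambda(Q\cap Q')$ support $c$.

- Suppose the king proposes $0$. No correct agent is locked on $1$, because its witness together with $Q$ would make the king propose $1$. So all correct agents get the bit $0$.
- Suppose the king proposes $1$ with witnesses $Q',Q''$. An agent of $\lambda(Q\cap Q'\cap Q'')$ is correct and supports $1$. Hence, no correct agent supports $0$ or is locked on $0$, and all their candidates are $1$. Moreover, some correct agent entered the phase with bit $1$, so its level is at least $t_0-k+1\ge\tau$. By Lemma 12, all correct agents have level at least $t_0-k$. So they all get the bit $1$.

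By Property 3 and persistence, the correct agents still agree after phase $N$.

**Closure.** Call a point at time $t$ *good* if some correct agent has final bit $1$. By (1), that agent has level at least $\tau+1$. By Lemma 12, the point shows a scenario of $\Gamma$ up to time $\tau$. By agreement, all its correct agents have final bit $1$. Therefore, every point linked to a good point is good.

It remains to show that $(r,t)$ is good. We claim that the bit computed along any $v\in X$ is always $1$. Initially it is, since the level is $t_0$. Suppose the claim holds for all of $X$ before some phase, and let $v\in Y$ for a poll of that phase. Then $v\in Q$ for some $Q\in\mathcal K$, and persistence in the run $r_Q$ shows that $v$ keeps the bit $1$. This proves the claim, and $\varnothing\ne Q_r\subseteq X$ completes the proof. ∎

**Theorem 15 (Characterization).** *Let $r$ be any FIP run with $C(r)\neq\varnothing$.*

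*(a) For all $n$ and $f$, the formula $\mathit{faulty}_j$ is common hope at some time of $r$ iff $r$ is tame and no view of $X(r)$ has label $j$.*

*(b) For $3\le n\le 3f$, the formula $\mathit{faulty}$ is common hope at some time of $r$ iff $r$ is tame.*

*Proof.* Both formulas are false at time $0$, so tameness is necessary by Theorem 9.

(a) If $j\in\lambda(Q)$ for some $Q\in\Gamma$, then $(r_Q,t)$ is reachable from $(r,t)$ for every $t$, and $j$ is correct there. If there is no such $Q$ and $r$ is tame, Lemma 11 and Theorem 14 give common hope.

(b) Split $\mathcal A$ into three nonempty parts of size at most $f$. If a scenario of $\Gamma$ had all $n$ labels, deleting each part in turn would produce a hole. So in a tame run, each scenario of $\Gamma$ misses some label, and Theorem 14 applies again. ∎

*Example 16.* Finiteness cannot be dropped. Let $n=4$ and $f=2$. Execute FIP on a one-way infinite path with labels $1,2,3,1,2,3,\dots$, where each node receives messages only from itself and its path neighbors. Call the views $x_0,x_1,\dots$.

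These views are distinct. Indeed, $x_k=x_l$ with $0<k<l$ implies $x_{k-1}=x_{l-1}$, and only $x_0$ receives messages from just two agents. So for $Q=\{x_0,x_1\}$, the graph $\Gamma(r_Q)$ is the infinite path of the pairs $\{x_k,x_{k+1}\}$. It has no hole and avoids the label $4$. Yet $\mathit{faulty}_4$ never becomes common hope.

## 6 Transient Faults and Corrupted Links

When the faults cease, the characterization becomes a condition on a graph with $n$ vertices.

**Definition 17.** A **configuration** is a tuple $(w_1,\dots,w_n)$ of views such that $\lambda(w_i)=i$ and $w_i$ hears itself. Its **dispute graph** $\Delta$ joins $i\ne j$ unless $w_i$ and $w_j$ hear each other. The edges of $\Delta$ are the **corrupted links**. A run $r$ **fits** the configuration if $Q_r\subseteq\{w_1,\dots,w_n\}$.

The run is **$s$-transient** if, in addition, $C(r,s)=C(r)$ and, in all rounds $m>s$, each $w_i$ records the message $P(w_j|_{m-1})$ from each $j$.

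The scenarios inside a configuration correspond to the independent sets of $\Delta$ of size at least $h$. Let $\mathcal F$ be the component of $C(r)$ in the intersection graph of these sets.

Every graph $\Delta$ with an independent set $S$ of size at least $h$ arises from a $1$-transient FIP run with $C(r)=S$. For each edge, let an endpoint outside $S$ withhold its first message from the other endpoint. In the terms of [17], this is one false memory per edge: the agent recalls a send that never happened.

**Theorem 18.** *Let $r$ be an $s$-transient FIP run, $j\in\mathcal A$, and $t\ge s+1$.*

*(a) If $j\in\bigcup\mathcal F$, then $\mathrm{dp}(\mathit{faulty}_j,r,t)<n$.*

*(b) If $j\notin\bigcup\mathcal F$ and $\mathcal F$ has a hole, then $t-s\le\mathrm{dp}(\mathit{faulty}_j,r,t)\le t+n$.*

*(c) If $j\notin\bigcup\mathcal F$ and $\mathcal F$ has no hole, then $\mathit{faulty}_j$ is common hope for $t\ge s+4n+2$.*

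*Proof.* A view with label $k$ heard by $w_i$ has the prefix $w_k|_m$ for all $m\ge s$, so it equals $w_k$. Hence, $\Gamma(r)$ can be identified with $\mathcal F$, and $N\le n$. Along a shortest path in $\mathcal F$, the intersections of consecutive members are nonempty and pairwise disjoint. So the diameter is at most $n$. This proves (a) and, by Theorem 9, the upper bound in (b).

Next, $s+1$ is a settling time. (S1) holds because the labels are distinct. For (S2), suppose a correct agent $i$ has state $w_i|_{s+1}$ at time $s+1$. Then every correct agent $k$ had state $w_k|_s$ at time $s$. So these views $w_k$ record each other's messages in the first $s$ rounds, and they do so in later rounds by transience. Thus, they form a scenario. Now (c) follows from Theorem 14.

Finally, $(r,t)$ shows $Q_r$ up to time $t$. By Lemma 12 and induction on $k\le t-s$, each point within $k$ links of $(r,t)$ shows a scenario of $\Gamma(r)$ up to time $t-k$. If $j\notin\bigcup\mathcal F$, then $j$ is faulty at all these points. This is the lower bound in (b). ∎

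The next two examples use $f=n$, as in [17].

*Example 19.* Suppose three agents $a,b,c$ stay correct. Cycling through the pairs $\{a,b\}$, $\{b,c\}$, $\{c,a\}$ gives a corridor. By Lemma 8(b), no protocol achieves $\mathrm{dp}(\mathit{faulty}_j,r,t)>t$.

On the other hand, let $n\ge4$ and let the only fault be that $j$ withholds its first message from all others. By Theorem 18(b), FIP achieves depth at least $t-1$. So detection by silence can be improved by one level of hope per round, and no faster.

*Example 20.* Let $n\ge5$, $s=1$, and $C(r)=\{1,2\}$. Suppose the uncorrupted links form the cycle $1,2,\dots,n-1,1$. Then $\mathcal F$ consists of the vertices and edges of this cycle. Its only hole has length $n-1$, and $\mathit{faulty}_n$ never becomes common hope. Hence, holes of every length matter.

Now lose one more message, on the link $\{n-1,1\}$. The hole disappears, and the same two agents have common hope of $\mathit{faulty}_n$ by time $4n+3$. They do not have it at any time up to $n-2$, by Lemma 8(b) for the corridor
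$$\{1\},\{1,2\},\{2,3\},\dots,\{n-2,n-1\},\{n-1\}.$$
Thus, the delay in Theorem 18(c) is optimal up to a constant factor.

As the last example shows, additional faults can help. We finally ask how many are needed. For $3\le n\le3f$, let $L(n,f)$ be the least number of corrupted links in a configuration such that some run fitting it attains common hope of $\mathit{faulty}$. The minimum ranges over all protocols, and corrupted links may misbehave forever.

**Theorem 21.** *Let $3\le n\le 3f$.*

*(a) If $n>2f$, then $L(n,f)=3f-n+1$.*

*(b) If $n\le2f$, then $L(n,f)=\Theta(\min(nh,\,n^2/h))$, with absolute constants.*

*The upper bounds are achieved by $1$-transient FIP runs.*

*Proof.* See Appendix A. ∎

In particular, one lost message suffices for individual hope of a fault, whereas common hope needs order $n^{3/2}$ corrupted links when $n-f$ is about $\sqrt n$.

## 7 Conclusions

We determined when the fault detection of [17] can be made common under full information. In a tame run, the agents eventually have common hope that they are in one of the scenarios of its scenario graph. In a wild run, every fault-free run stays within linearly many links forever. Our analysis assumes deterministic protocols, unsigned messages, and that every round is synced. It does not identify the exact first time of common hope in a tame run, which we leave open.

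## A Appendix

*Proof of Theorem 21.* Let $r$ fit a configuration whose dispute graph $\Delta$ has $e$ edges. Call three independent sets of size at least $h$ a *bad triple* if they intersect pairwise, have no common agent, and one of them meets $C(r)$. For any protocol, cycling through a bad triple gives an infinite corridor starting at a scenario that meets $Q_r$. By Lemma 8(a), this excludes common hope of $\mathit{faulty}$.

Conversely, the proof of Theorem 18 shows that a $1$-transient FIP run is tame if $\mathcal F$ has no hole. By Theorem 15(b), it then attains common hope of $\mathit{faulty}$.

**Lower bound in (a).** Suppose $e\le3f-n$, so that $e<f$. Consider a component of $\Delta$ with $m\ge2$ vertices and $e'$ edges. Start with the two color classes of a spanning tree. For each non-tree edge inside one original class, add one of its endpoints to the other class.

This gives two vertex covers whose union is the component and whose total size is at most $m+(e'-m+1)=e'+1$. Both are nonempty, so each has size at most $e'$. As a third cover, take any $m-1\le e'$ vertices of the component. The three covers have total size at most $e'+m$.

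Taking unions over the components gives three vertex covers of $\Delta$, each of size at most $e<f$. Together they contain all $n'$ non-isolated vertices, and their total size is at most $e+n'$. Since $e+n\le3f$, we can distribute the isolated vertices among them without any cover exceeding size $f$.

The complements are independent, have size at least $n-f>n/2$, and have no common agent. By their size, they meet each other and $C(r)$. They form a bad triple.

**Upper bound in (a).** Let $\Delta$ be a matching with $d=3f-n+1\le f$ edges. It has an independent set of size $n-d\ge h$, which we take as $C(r)$. Every independent set of size at least $n-f$ misses at least $d$ matched agents, and hence at most $f-d$ of the $n-2d$ unmatched ones. Since $3(f-d)<n-2d$, any three such sets have a common agent. So there is no hole.

**Lower bound in (b).** Here $h\le n/2$. Suppose $r$ attains common hope of $\mathit{faulty}$, and put $q:=\max(3,\lceil3h/2\rceil)$. No independent set of size $q$ meets $C(r)$. Otherwise, split it into three nearly equal parts. The unions of two parts have size at least $\lfloor2q/3\rfloor\ge h$ and form a bad triple.

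If $h=1$, fix $i\in C(r)$ and delete from every edge an endpoint other than $i$. This leaves an independent set containing $i$ of size at least $n-e$. Hence, $e\ge n-2\ge n/3$.

Let $h\ge2$. If all agents of the independent set $C(r)$ have degree at least $n/8$, then $e\ge nh/8$. Otherwise, some $i\in C(r)$ has smaller degree. Let $W$ consist of $i$ and its non-neighbors, so that $|W|>7n/8$. Every maximal independent subset of $W$ contains $i$, so the independence number of $\Delta[W]$ is at most $q-1<3h/2$.

By Turán's theorem [18], a graph with $m$ vertices and independence number $\alpha$ has at least $\frac m2(\frac m\alpha-1)$ edges. Using $1\le n/(2h)$, we get
$$e\ \ge\ \frac{7n}{16}\Bigl(\frac{7n}{12h}-\frac{n}{2h}\Bigr)=\frac{7n^2}{192\,h}.$$

**Upper bound in (b).** First, take a set $C(r)$ of $h$ agents and corrupt all links between it and the other agents. This uses at most $nh$ edges and gives $\mathcal F=\{C(r)\}$, which has no hole. For $h=1$, this is the required bound.

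For $h\ge2$, alternatively leave one agent isolated in $\Delta$ and split the others into $h-1$ disjoint cliques of nearly equal size. This uses at most $(n-1)^2/(2(h-1))\le n^2/h$ edges. Independent sets of size $h$ exist, and all independent sets of size at least $h$ contain the isolated agent. So again there is no hole. ∎
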